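\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cum}{Cum}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\dK}{\mathsf d_K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\DD}{\mathbb D}
\newcommand{\wt}{\mathsf b}
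\newcommand{\sz}{\mathsf s}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title[Stabilizing statistics of ranks]{Gaussian and Bootstrap Approximation for Rank-based Matching and Other Stabilizing Statistics of Ranks under Smooth Positive Copula Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove Berry--Esseen bounds for stabilizing geometric statistics computed from the component-wise ranks of an i.i.d.\ marked sample, in any fixed dimension. The coordinates may be dependent, and the scores may be discontinuous and unbounded. We assume that the copula density is bounded above and away from zero, that the joint log-density of copula and marks has an $\alpha$-H\"older gradient, that an envelope for the marks has all moments, and that the variance is of order $n$. The error is then $O(n^{-\alpha/2})$, and for each $\alpha\in(0,1]$ this exponent is optimal over the class. For $\alpha=1$ we obtain the rate $n^{-1/2}$ for Rosenbaum's rank-based matching estimator with a fixed number of matches. In dimension at least two, we obtain it also for the rank-based Azadkia--Chatterjee coefficient and for nearest neighbor estimators of mutual information on ranks. Each statistic is standardized by its own mean and variance. We also bound the error of a model-based bootstrap.
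\end{abstract}

\maketitle

\section{Introduction}

The output of a nearest neighbor method depends on the scale on which each variable is recorded. A common remedy, advocated for matching by \citet{Ros05,Ros10}, is to replace every variable by its rank before looking for neighbors. The same device gives scale-free estimators of mutual information \citep{PPS10} and a scale-free version of the dependence coefficient of \citet{AC21}, studied by \citet{TH24}.

Without ranking, the distribution theory of such statistics is well developed. Matching estimators of the average treatment effect (ATE) are asymptotically normal after bias correction, both for a fixed number $M$ of matches \citep{AI06,AI11,CH24} and for diverging $M$ \citep{LDH23}. More generally, sums of \emph{stabilizing} scores, each determined by the sample points nearby, satisfy a central limit theorem \citep{PY01} and a Berry--Esseen bound of order $n^{-1/2}$ \citep{LSY19}. \citet{SBBP24} brought this theory to causal inference and derived Gaussian and bootstrap approximation bounds for matching.

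Ranking destroys the locality on which this theory rests. One new observation changes the rank distance between any two points that it separates in some coordinate, however far away they are. \citet[Appendix B]{SBBP24} point out that the rank-based matching estimator is therefore not a sum of exponentially stabilizing scores. They replace the ranks by their population counterparts and bound the cost of doing so. With one covariate their bound contains a term $M^{-1/4}$, against $M^{-1/2}$ without ranking, which leads them to expect a slower rate. Like the central limit theorem of \citet{CHL25}, their result needs $M\to\infty$. The same obstacle appears elsewhere. \citet{TH24} obtain a limit law only when the response is independent of the covariates and the number of covariates is not two, and \citet{PPS10} obtain consistency and error bounds but no limit law.

Our objective is a Gaussian approximation theory that applies to the ranks themselves. Theorem~\ref{thm:main} covers statistics that are local as functions of the cloud of rank vectors and have variance of order $n$. If the copula density is bounded above and away from zero, and the log-density has an $\alpha$-H\"older gradient (with moment conditions when the observations carry marks), the Kolmogorov distance to the normal law is $O(n^{-\alpha/2})$. No continuity of the scores is required. Theorem~\ref{thm:sharp} shows that the exponent is optimal over this class, and that Gaussian approximation does not hold uniformly over Lipschitz densities. For $\alpha=1$ the rate is $n^{-1/2}$, as it is without ranking. Corollaries~\ref{cor:match} and~\ref{cor:graph} apply this to the statistics above, with a fixed number of neighbors. Theorem~\ref{thm:boot} bounds the error of resampling from a fitted density.

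The proof conditions on the marginal order statistics. As in \citet{Hoe51}, the ranks then form a weighted random array of permutations. The main technical result, Theorem~\ref{thm:dec}, says that local information about this array, including the information that a region is empty, can be erased by changing a few points. It is related to the notion of coupling independence for spin systems \citep{CZ23}. With three or more coordinates, repairing one disagreement between two arrays can create several new ones, and we control their number by a Lyapunov function built from the copula. We then apply Stein's method with two successive couplings, following the idea of \citet{Bol84}; see also \citet{CR10}.

Classical limit theory for ranks under dependence treats sums of scores of single rank vectors \citep{CS58,Ruy74}, and \citet{DLP26} study fluctuations of such linear statistics for Gibbs permutations. Our statistics depend on the neighbor graph and are not of that form. Stabilization theory has also been extended to dependent point processes through spatial decay of dependence \citep{BYY19,CXY26}, whereas ranks obey exact constraints along entire hyperplanes.

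Our assumptions on the data are stronger than those of \citet{SBBP24}, and we do not treat diverging $M$. We standardize by the exact mean and variance, and we control the bias only for matching.

\section{Notation}

\begin{itemize}
\item $[n]=\{1,\dots,n\}$ and $\log_+=\max(\log,0)$. We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\|Y\|_q=(\E|Y|^q)^{1/q}$.
\item $\cN$ is a standard normal variable, $\Phi$ its distribution function, and $\dK$ the Kolmogorov distance. We put
\[
\mathsf K(Y)=\dK\big((Y-\E Y)/\sqrt{\Var Y},\,\cN\big).
\]
\item $\Cum(Y_1,Y_2,Y_3)=\E\prod_{i=1}^3(Y_i-\E Y_i)$ is the third joint cumulant.
\item $C$ and $\kappa$ are large and small positive constants that may change between occurrences. They depend only on the dimensions and the constants in the hypotheses, and never on $n$. A subscript indicates further dependence.
\end{itemize}

\section{Rank-based Nearest Neighbor Statistics}

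\subsection{The rank cloud}
Fix integers $d\ge m\ge1$. Let $(X_i,W_i)$, $i\in[n]$, be i.i.d.\ copies of $(X,W)$, where $X\in\mathbb R^d$ has continuous marginal distribution functions $F_1,\dots,F_d$ and the mark $W$ lies in a Borel space $\mathbb W$. Write $L_i=(F_l(X_{i,l}))_{l\in[d]}$, and $L$ for a generic copy. Let $R_i\in[n]^d$ be the vector of component-wise ranks of $X_i$, and put $\hat L_i=R_i/n$. Distances are measured in the first $m$ coordinates.

A \emph{point} is a pair $x=(e,w)$ of a \emph{site} $e\in[n]^d$ and a mark $w$. The \emph{location} of $x$, or of $e$, is
\[
\bar x=n^{1/m-1}(e_1,\dots,e_m)\in\DD:=[0,n^{1/m}]^m .
\]
For $y\in\DD$, the ball $B(y,r)$ consists of the points located within distance $r$ of $y$, and $B(x,r)=B(\bar x,r)$. A \emph{configuration} is a set of points no two of which share a rank in any coordinate. It is \emph{complete} if it has $n$ points. Given a measurable score $\xi$, which may depend on $n$, set
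\[
H(\eta)=\sum_{x\in\eta}\xi(x,\eta),\qquad \mathsf D_xH(\eta)=H(\eta\cup\{x\})-H(\eta).
\]
We study $H_n=H(\{(R_i,W_i):i\in[n]\})$. Whenever nearest neighbors are used, ties are broken by a fixed ordering of the sites.

\subsection{Rank-based matching}\label{sec:match}
Take $d=m$ and $W=(D,Y)$, with treatment $D\in\{0,1\}$ and outcome $Y$. Let $\mu_\omega(u)=\E(Y\mid L=u,D=\omega)$ and $\tau=\E(\mu_1(L)-\mu_0(L))$. Under unconfoundedness, $\tau$ is the ATE. Let $\mathcal J(i)$ index the $M$ units of the opposite group whose rank vectors are closest to $R_i$. For a pair $f=(f_0,f_1)$ of functions on $[0,1]^m$, define
\begin{equation}\label{eq:tau}
\hat\tau(f)=\frac1n\sum_{i=1}^n\frac{2D_i-1}{M}\sum_{j\in\mathcal J(i)}\big(Y_i-Y_j-f_{1-D_i}(\hat L_i)+f_{1-D_i}(\hat L_j)\big).
\end{equation}
The $i$th summand is set to zero if the opposite group has fewer than $M$ units. The choice $f=0$ gives plain rank-based matching. A regression estimate $f=\hat\mu$ gives the bias-corrected estimator of \citet{CHL25}.

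\subsection{Information and dependence estimators}\label{sec:graph}
Here there are no marks. Fix $k\ge1$ and a norm on $\mathbb R^m$, and let $\varrho_i$ be the distance from the location of $R_i$ to that of its $k$th nearest neighbor. We consider the following statistics, with $d=m$ in (a)--(c).
\begin{itemize}
\item[(a)] $\sum_i\varrho_i^\gamma$ with $\gamma>0$, which underlies the R\'enyi information estimator of \citet{PPS10}.
\item[(b)] $\sum_i\log\varrho_i$, which gives the entropy estimator of \citet{KL87} on ranks.
\item[(c)] $\sum_i\sum_{l\le m}\psi(n_{i,l})$, where $\psi$ is the digamma function, the norm is the maximum norm, and $n_{i,l}=|\{j\in[n]:|j-R_{i,l}|<n^{1-1/m}\varrho_i\}|$. This is an affine function of the first mutual information estimator of \citet{KSG04} on ranks.
\item[(d)] $n^{-1}\sum_i\min(R_{i,d},R_{N(i),d})$, where $d=m+1$ and $N(i)$ is the nearest neighbor of $i$. This is an affine function of the rank-based Azadkia--Chatterjee coefficient, with the last coordinate as the response.
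\end{itemize}

\section{Assumptions}

\subsection{Assumption set A (Data distribution)}
There are constants $\delta,\alpha\in(0,1]$ and $\beta_1,\beta_2,\ldots<\infty$ with the following properties.
\begin{itemize}
\item[(1)] $(L,W)$ has a positive density $p(u,w)$ with respect to the product of Lebesgue measure on $[0,1]^d$ and a $\sigma$-finite measure $\nu$. The copula density $c(u)=\int p(u,w)\,\nu(dw)$ satisfies $\delta\le c\le1/\delta$.
\item[(2)] $\mathbb W$ is partitioned into \emph{classes}, possibly just one. For every $u$, each class has conditional probability at least $\delta$ given $L=u$.
\item[(3)] A function $b:\mathbb W\to[1,\infty)$ satisfies $\E(b(W)^q\mid L=u)\le\beta_q$ for all $u$ and $q\in\mathbb N$.
\item[(4)] The gradient $g=\nabla_u\log p$ exists, and for all $u,u',w$,
\[
|g(u,w)|\le b(w),\qquad |g(u,w)-g(u',w)|\le b(w)|u-u'|^\alpha .
\]
\end{itemize}

\begin{Remark}
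These conditions imply that $c$ is Lipschitz. Without marks, they say that $c$ is positive and $C^{1,\alpha}$ on the closed cube. It need not be close to $1$. Two-sided bounds on $c$ are also assumed by \citet{SBBP24}; they exclude, for example, Gaussian copulas with nonzero correlation. For matching, A.2 is the overlap condition. With a smooth propensity score, A.3 and A.4 allow Gaussian outcomes with smooth means and smooth positive variances, and binary outcomes with smooth success probabilities in $(0,1)$.
\end{Remark}

\subsection{Assumption set B (Scores)}
Fix an integer $K\ge2$. For an integer $r\ge K$, we say that $\eta$ \emph{fills} $B(x,r)$ if $r\ge\diam\DD$, or if every ball $B(y,r/K)$ with $y\in\DD$ and $|y-\bar x|\le r/2$ contains at least $K$ points of $\eta$ from each class. This property depends only on $\eta\cap B(x,r)$, and it is preserved when points are added. Define the weight of a configuration by
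\[
\wt(S)=\sum_{(e,w)\in S}b(w)+\sum_{\{x,y\}\subset S,\ x\ne y}\log_+\frac1{|\bar x-\bar y|}\ \ge\ |S| .
\]
Whenever $x\notin\eta$, $\eta\cup\{x\}$ is a configuration and $\eta$ fills $B(x,r)$, we require the following of both $\xi(x,\eta\cup\{x\})$ and $\mathsf D_xH(\eta)$.
\begin{itemize}
\item[(1)] (Stabilization) They do not change when $\eta$ is replaced by $\eta\cap B(x,r)$.
\item[(2)] (Growth) They are at most $\big(r+\wt((\eta\cup\{x\})\cap B(x,r))\big)^K$ in absolute value.
\end{itemize}
These conditions are deterministic. In $\mathsf D_xH$, the point $x$ is added without re-ranking the others. Nearest neighbor statistics satisfy them for a simple geometric reason.

\begin{Lemma}\label{lem:nn}
Fix $k$ and a norm on $\mathbb R^m$. Let $J$ consist of $x$ and its $k$ nearest neighbors in each class, or all members of a class if there are fewer. Suppose that $\xi(x,\eta)$ is a function of $(x,J)$, and that $|\xi|\le C_0(\wt(J)+\diam J)^{C_0}$, where $\diam J$ refers to locations. Then Assumption B holds with $K$ depending only on $k$, $C_0$ and the norm.
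\end{Lemma}

\section{Main results}\label{sec:main}

\subsection{Rates for stabilizing statistics of ranks}

\begin{Theorem}[Gaussian approximation]\label{thm:main}
Let Assumptions A and B hold, and suppose that $\Var H_n\ge vn$ for some $v>0$. Then
\[
\dK\left(\frac{H_n-\E H_n}{\sqrt{\Var H_n}},\,\cN\right)\le Cn^{-\alpha/2},
\]
where $C$ depends only on $d,m,\delta,\alpha,(\beta_q),K$ and $v$.
\end{Theorem}

The error has two sources. Given the marginal order statistics, $H_n$ is normal up to an error $O(n^{-1/2})$, for which a Lipschitz copula density suffices. Its conditional mean is linear in the order statistics up to an error of $O(n^{-\alpha/2})$ standard deviations. This second error cannot be avoided.

\begin{Theorem}[Sharpness]\label{thm:sharp}
For all $d\ge m\ge1$ and $\alpha\in[0,1]$, there are densities $p_n$ with binary marks and scores $\xi_n$ that satisfy the hypotheses of Theorem~\ref{thm:main} for large $n$, with constants independent of $n$, and for which
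\[
\liminf_{n\to\infty}n^{\alpha/2}\,\mathsf K(H_n)>0 .
\]
For $\alpha=0$, Assumption A.4 is understood to require only the bound on $|g|$.
\end{Theorem}

Theorem~\ref{thm:sharp} concerns the class as a whole. A particular statistic may need less smoothness.

\subsection{Rates for rank-based ATE}

\begin{Corollary}\label{cor:match}
In the setting of Section~\ref{sec:match}, let Assumption A hold with classes $\{D=0\}$ and $\{D=1\}$ and with $b(D,Y)\ge|Y|$. Suppose that $\E(Y-\mu_D(L))^2\ge v>0$, and fix $M\ge1$.
\begin{itemize}
\item[(i)] For every deterministic bounded $f$, we have $\mathsf K(\hat\tau(f))\le Cn^{-\alpha/2}$.
\item[(ii)] Let $\sigma_n^2=n\Var\hat\tau(\mu)$. For any estimate $\hat\mu$, which may use the same sample, and any $t>0$,
\[
\dK\big(\sqrt n(\hat\tau(\hat\mu)-\tau),\,\sigma_n\cN\big)\le C(n^{-\alpha/2}+t)+\Prob\Big(n^{\frac12-\frac1m}\max_\omega\Lip(\hat\mu_\omega-\mu_\omega)>t\Big).
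\]
\end{itemize}
Here $\Lip$ is the Lipschitz seminorm. The constants also depend on $M$ and, in (i), on $\sup|f|$.
\end{Corollary}

\begin{Remark}
Part (i) includes the uncorrected estimator and misspecified corrections. If $m=1$ and $\alpha=1$, part (ii) with $\hat\mu=0$ and $t=Cn^{-1/2}$ gives the rate $n^{-1/2}$ for plain rank-based matching centered at the ATE. In any dimension, the bound tends to zero for a suitable $t=t_n$ if $\Lip(\hat\mu_\omega-\mu_\omega)=o_P(n^{1/m-1/2})$. The bounds of \citet{SBBP24} refer to the limiting variance as $M\to\infty$, rather than to $\sigma_n^2$, so they also include the error in that variance.
\end{Remark}

\subsection{Rates for information and dependence estimators}

\begin{Corollary}\label{cor:graph}
Let $m\ge2$, and let the copula density be positive and $C^{1,\alpha}$ on $[0,1]^d$ for some $\alpha\in(0,1]$. Then each statistic $H_n$ in (a)--(d) of Section~\ref{sec:graph} has variance of order $n$ and satisfies $\mathsf K(H_n)=O(n^{-\alpha/2})$.
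\end{Corollary}

In (d), the response may depend on the covariates, and the case of two covariates is included.

\section{Bootstrap Approximation Bounds}

The naive bootstrap can fail for matching with fixed $M$ \citep{AI08}. We therefore resample from a fitted density, as \citet{RKP23} do for stabilizing statistics of unranked data. Let $\hat p$ be an estimate of $p$ whose $d$ coordinate marginals are uniform. Draw $n$ independent observations from $\hat p$, rank them, and let $H_n^*$ be the resulting value of $H$. Write $\E^*$ for expectation given the original data, and put
\[
\mathsf e=\sup_{u,w}\frac{|\log(\hat p/p)(u,w)|+|\nabla_u\log(\hat p/p)(u,w)|}{b(w)} .
\]

\begin{Theorem}\label{thm:boot}
Let the hypotheses of Theorem~\ref{thm:main} hold. On the event that $\hat p$ satisfies Assumption A with the same classes, envelope and constants as $p$,
\[
\dK\big(H_n^*-\E^*H_n^*\mid\text{data},\ H_n-\E H_n\big)\le C(n^{-\alpha/2}+\mathsf e).
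\]
\end{Theorem}

For example, suppose that $p$ lies in a parametric family satisfying Assumption A uniformly with $\alpha=1$, and that $\log p$ and $g$ are Lipschitz in the parameter with constant $Cb(w)$. Then any root-$n$ consistent parameter estimate gives a bootstrap error $O_P(n^{-1/2})$.

\section{Gaussian approximation given the order statistics}\label{sec:cond}

Let $U_{l,j}$ be the $j$th smallest of $L_{1,l},\dots,L_{n,l}$, and let $U=(U_{l,j})$. For an array $u\in[0,1]^{d\times n}$ and a site $e$, put $u(e)=(u_{l,e_l})_{l\in[d]}$. Define a probability measure on complete configurations by
\begin{equation}\label{eq:gibbs}
\sP_u(d\eta)\ \propto\ \prod_{(e,w)\in\eta}p(u(e),w)\,\nu(dw).
\end{equation}
Since $L_i=U(R_i)$, this is the law of the rank cloud given $U=u$. The sites have law proportional to $\prod_ec(u(e))$, and the marks are independent given the sites. Let $u^0_{l,j}=j/n$ and
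\[
\cU=\{u\in[0,1]^{d\times n}:\|u-u^0\|_\infty\le n^{-1/4}\}.
\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives
\begin{equation}\label{eq:dkw}
\Prob(\|U-u^0\|_\infty>t)\le2de^{-2nt^2}.
\end{equation}
When $u\in\cU$ is fixed, we write $\sP$ and $\sE$ for $\sP_u$ and its expectation.

\subsection{States}
For a configuration $S$ and a set $Z\subset\DD$, let $\sP_{S,Z}$ be the law of $\eta$ given that $S\subset\eta$ and that no point of $\rho=\eta\setminus S$ is located in $Z$. Thus $\rho$ has the product weight in \eqref{eq:gibbs}, restricted to the completions of $S$ that avoid $Z$. We only consider pairs for which such a completion exists.

A \emph{state} $\cG$ is such a pair in which $Z$ is given as a finite union of balls with radii $r_i\ge1$. We write $\sP_\cG$ and $\sE_\cG$ accordingly, and put
\[
\sz(\cG)=1+|S|+\sum_ir_i,\qquad \Lambda(\cG)=1+\wt(S)+\sum_ir_i .
\]

\subsection{Decoupling}
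The next two results use only A.1--A.3 and the Lipschitz constant of $c$. They hold uniformly over $u\in\cU$ and $n\ge n_0$, where $n_0$ depends only on the constants.

\begin{Theorem}[Decoupling]\label{thm:dec}
There is $a=a(K,m)\ge1$ with the following property. For every state $\cG$ one can construct random configurations $\eta,\eta'$, a $\sigma$-field $\mathcal T$ and a $\mathcal T$-measurable state $\cG'$ such that:
\begin{itemize}
\item[(i)] $\eta$ has law $\sP_\cG$, $\eta'$ has law $\sP$, and $\eta'$ has conditional law $\sP_{\cG'}$ given $\mathcal T$;
\item[(ii)] for every $H$ satisfying Assumption B, the difference $\Delta H=H(\eta)-H(\eta')$ is $\mathcal T$-measurable, and
\[
\big\||\Delta H|+\Lambda(\cG')\big\|_q\le C_q\Lambda(\cG)^a\qquad\text{for all }q\ge1 .
\]
\end{itemize}
\end{Theorem}

The information revealed in constructing the coupling is again a state, so the theorem can be applied repeatedly. This gives the following bounds, in which all moments are taken under $\sP_u$.

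\begin{Theorem}\label{thm:cond}
Let $H$ and $G$ satisfy Assumption B. Then $|\sE H|+\Var H\le Cn$ and, if $\Var H>0$,
\begin{equation}\label{eq:condBE}
\mathsf K(H)\le Cn(\Var H)^{-3/2}.
\end{equation}
If $\chi$ is a function of the point that has a prescribed rank in a prescribed coordinate, then
\begin{equation}\label{eq:cum}
|\Cov(\chi,H)|+|\Cum(\chi,H,G)|\le C\|\chi\|_2 .
\end{equation}
\end{Theorem}

\section{Road-map for the proofs}

\subsection{Gaussian approximation results}
There are three steps.
\begin{itemize}
\item[(1)] Appendix~\ref{app:inter} computes the probability that a site is occupied, given a small amount of local information. With this estimate we bound the radii of stabilization, and we couple two conditioned configurations until their unused ranks agree.
\item[(2)] Appendix~\ref{app:dec} deduces Theorem~\ref{thm:dec}. Two applications of it give \eqref{eq:cum} and an approximate Stein identity. A recursion over all states gives the anti-concentration bound needed to prove \eqref{eq:condBE} without logarithmic factors.
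\item[(3)] Appendix~\ref{app:main} removes the conditioning. The derivatives in $u$ of the conditional mean and variance are cumulants, so \eqref{eq:cum} controls them whatever the regularity of the score.
\end{itemize}

\subsection{Bootstrap approximation results}
The same cumulant bounds control the change in the variance when $p$ is replaced by $\hat p$. Appendix~\ref{app:boot} combines this with Theorem~\ref{thm:main}, applied to both densities. Throughout the proofs we may and do assume that $n$ is large.

\appendix

\section{Intermediate Results}\label{app:inter}

\begin{proof}[Proof of Lemma~\ref{lem:nn}]
Take $K>k$ large, and let $\eta$ fill $B(x,r)$. If $r\ge\diam\DD$, then B.1 is trivial. Otherwise, a point within distance $r/2$ of $x$ has $k$ other points of each class within distance $r/K$. By equivalence of norms, its neighbors lie in $B(x,r)$, whether or not $x$ is present.

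Now let $y$ be a point farther from $x$, and let $z$ be the location on the segment $[\bar x,\bar y]$ at distance $r/2$ from $\bar x$. For large $K$, all points of $B(z,r/K)\subset B(x,r)$ are strictly closer to $y$ than $x$ is, in the given norm. Hence adding $x$ does not change the score of $y$, either in $\eta$ or in $\eta\cap B(x,r)$. This proves B.1.

In both cases, each quantity in B.2 is a sum of at most $2|\eta\cap B(x,r)|+1$ signed scores whose sets $J$ lie in $B(x,r)$. Enlarging $K$ gives B.2.
\end{proof}

\subsection{Occupation probabilities}
Consider a pair $(S,Z)$. A rank $j$ in coordinate $l$ is \emph{free} if no point of $S$ uses it. It is \emph{dirty} if $l\le m$ and some site located in $Z$ has $e_l=j$, and \emph{clean} otherwise. A site is \emph{available} if its ranks are free and it is not located in $Z$. A site with a clean rank among its first $m$ coordinates is never located in $Z$. If $m=1$, every free rank is clean, because a completion exists. We call $(S,Z)$ \emph{sparse} if $|S|$ and the number of dirty ranks are at most $n^{1-1/(3m)}$.

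A \emph{swap} exchanges the ranks of two points in one coordinate. It changes $\prod_ec(u(e))$ by a factor between $\delta^4$ and $\delta^{-4}$. For $1/h\in\mathbb N$, a \emph{strip} is an interval $((i-1)h,ih]$, and a \emph{cell} is a product of $d$ strips. A rank $j$ belongs to the strip containing $j/n$.

\begin{Lemma}\label{lem:local}
Uniformly over $u\in\cU$, sparse pairs $(S,Z)$ and available sites $e$,
\[
\pi(e):=\sP_{S,Z}(e\text{ is occupied})=n^{1-d}\big(c(e/n)+o(1)\big).
\]
The $o(1)$ term depends on $p$ only through $\delta$ and the Lipschitz constant of $c$.
\end{Lemma}

\begin{proof}
Marks play no role, so we omit them.

\textbf{Step 1.} Let $l\ne l'$ be in $[m]$, and let $j,j'$ be free ranks in these coordinates. We claim that they belong to the same point with probability at most $C/n$. If they do, swap the $l'$th rank of that point with that of any other point of $\rho$ whose ranks are all clean. There are at least $n/2$ choices. Each of the two new points has a clean rank in coordinate $l$ or $l'$, so the result avoids $Z$. The swap can be recovered from the result, since the two points are those carrying $j$ and $j'$. Comparing weights proves the claim.

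Consequently, the point carrying $j$ has a dirty $l'$th rank with probability $o(1)$. The argument remains valid after one more point is added to $S$.

\textbf{Step 2.} Fix $h$. Let $e,e'$ be available sites in one cell that differ only in coordinate $l$. Swapping the ranks $e_l$ and $e_l'$ maps configurations containing $e$ injectively to configurations containing $e'$. It changes the weight by a factor $1+O(h+n^{-1/4})$. The result can fail to avoid $Z$ only if $m\ge2$, $l\le m$, and the point that carried $e_l'$ has dirty ranks in all coordinates of $[m]\setminus\{l\}$. By Step 1, this has conditional probability $o(1)$ given that $e$ is occupied. By symmetry,
\begin{equation}\label{eq:flat}
\pi(e')=(1+O(h)+o(1))\,\pi(e).
\end{equation}
Each cell contains a site whose ranks are all free and clean. Any available site of the cell can be changed into it through available sites, one coordinate at a time, starting with the first. So \eqref{eq:flat} holds for any two available sites of a cell. There are $(1+o(1))(hn)^d$ such sites.

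\textbf{Step 3.} Fix $\epsilon>0$. Let $\mathcal E$ be the event that, for some cell $Q$, the proportion of points in $Q$ differs from $\int_Qc$ by more than $\epsilon$. For the rank cloud of the i.i.d.\ sample, Hoeffding's inequality and \eqref{eq:dkw} give $\Prob(\mathcal E)\le C_{h,\epsilon}\exp(-\kappa_{h,\epsilon}n)$. For $u,u'\in\cU$, the laws of the sites under $\sP_u$ and $\sP_{u'}$ have ratio at most $\exp(Cn^{3/4})$. Averaging over $u'=U$ on $\{U\in\cU\}$ shows that $\sP_u(\mathcal E)$ is exponentially small as well.

Any complete configuration can be made to satisfy the constraint $(S,Z)$ by $O(n^{1-1/(3m)})$ swaps. First use at most $d|S|$ swaps to insert $S$. If $m=1$, nothing more is needed. If $m\ge2$, swap the first rank of each remaining point in $Z$ with that of a point outside $S$ whose ranks are all clean. There are at most $dn^2$ possible swaps at each stage, so the constraint has $\sP_u$-probability $e^{-o(n)}$. Hence $\sP_{S,Z}(\mathcal E)\to0$.

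It follows that the sum of $\pi(e)$ over the available sites of $Q$ is $n(\int_Qc+o(1))$. Combine this with \eqref{eq:flat}, and let $n\to\infty$ and then $h\to0$.
\end{proof}

\subsection{Radii of stabilization and moments}
Put $\lambda_n=n^{1/(2m)}$, and call a state \emph{small} if $\sz(\cG)\le3\lambda_n$. A small state has $O(n^{1-1/(2m)})$ dirty ranks. It is therefore sparse, and it remains so after we add $\lambda_n$ points to $S$, or any subset of a cube of side $O(\lambda_n)$ to $Z$.

\begin{Lemma}\label{lem:expose}
Let $\cG=(S,Z)$ be small, let $\sz=\sz(\cG)$, and let $T$ be a configuration using the same ranks as $S$. The following hold under $\sP_\cG$ for every $q\ge1$.
\begin{itemize}
\item[(a)] If $x$ is the point carrying a prescribed free rank, then $\|\wt(S\cup\{x\})-\wt(S)\|_q\le C_q\sz$.
\item[(b)] If $O$ is a union of balls whose radii are at least $1$ and sum to at most $r$, then
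\[
\|\wt(T\cup(\rho\cap O))-\wt(T)\|_q\le C_q(\sz+r^m)^2 .
\]
\item[(c)] Let $P$ be a set of at most $2\sz$ points. Let $r_*$ be the least integer $r\ge K$ such that $\rho$ fills $B(x,r)$ for all $x\in P$, and put $\rho_*=\rho\cap\bigcup_{x\in P}B(x,r_*)$. Then, for some $a_0=a_0(m)$,
\[
\|r_*+\wt(T\cup\rho_*)-\wt(T)\|_q\le C_q\sz^{a_0}.
\]
Given $(r_*,\rho_*)$, the law of $\eta$ is that of the state obtained by adding $\rho_*$ to $S$ and these balls to $Z$.
\end{itemize}
\end{Lemma}

\begin{proof}
We may take $q$ to be an integer and $n$ large in terms of $q$. For bounded $n$, the estimates follow from A.3 and the fact that distinct locations are at least $1/n$ apart.

(a) The mark is controlled by A.3. If $m=1$, the logarithmic terms vanish. If $m\ge2$, Lemma~\ref{lem:local} shows that $x$ lies within distance $1$ of a given point of $S$ with probability at most $Cn^{-(m-1)/m}$, and the corresponding term is at most $\log n$.

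(b) By repeated use of Lemma~\ref{lem:local}, any $j\le2q$ distinct sites are all occupied by $\rho$ with probability at most $(Cn^{1-d})^j$. The set $O$ contains at most $Cr^mn^{d-1}$ sites. At most $Ct^mn^{d-1}$ sites lie at a distance in $(0,t]$ from a given site, so the sum of $\log_+^q(1/\text{distance})$ over sites at positive distance is at most $C_qn^{d-1}$.

Expand the $q$th power of the increment of $\wt$, and bound each product of $q$ terms by the sum of their $q$th powers. Each product involves at most $2q$ points of $T$ or of $\rho\cap O$. Grouping the products according to which points coincide, and using A.3 and the three estimates above, gives the bound $C_q(\sz+r^m)^{2q}$.

(c) We have $r_*\le\max(K,\lceil\diam\DD\rceil)$. Let $r$ be an integer with $C\sz^2\le r<\diam\DD$. A cube of side $\sqrt r$ in $\DD$ contains at least $\kappa r^{m/2}n^{m-1}$ locations of available sites. Examine them one at a time, adding each empty one to $Z$. By Lemma~\ref{lem:local}, each is occupied with conditional probability at least $\kappa n^{1-m}$. So $\rho$ misses the cube with probability at most $e^{-\kappa\sqrt r}$.

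Choose $O(\sz)$ balls of radius $r/(2K)$, centered in $\DD$, such that each ball tested in the definition of filling contains one of them. Inside each, choose $\lceil\kappa\sqrt r\rceil$ disjoint cubes of side $\sqrt r$ in $\DD$. Given that all these cubes are occupied, A.2 and the conditional independence of the marks show that such a ball has fewer than $K$ points of some class with probability at most $Ce^{-\kappa\sqrt r}$. Thus
\[
\sP_\cG(r_*>r)\le C\sz\,e^{-\kappa\sqrt r}\qquad(r\ge C\sz^2).
\]
The moment bound follows by summing over the values of $r_*$, using (b) and the Cauchy--Schwarz inequality. The last assertion holds because $\{r_*=r\}$ is determined by $\rho\cap\bigcup_{x\in P}B(x,r)$.
\end{proof}

\subsection{Making the free ranks agree}

\begin{Lemma}\label{lem:chain}
Let $(S,Z)$ and $(S',Z)$ be states with $|S|=|S'|$ and $\sz\le2\lambda_n$. One can reveal points of $\eta\sim\sP_{S,Z}$ and $\eta'\sim\sP_{S',Z}$, one from each per step, with the following properties. Each revealed point is the one carrying a free rank chosen from the past. Given the past, each configuration has the law determined by its own known points and $Z$. The number $t_*$ of steps until the two configurations have the same free ranks satisfies
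\[
\Prob(t_*>t)\le Ce^{-\kappa t}\qquad\text{for }C(1+|S|)\le t\le\lambda_n .
\]
\end{Lemma}

\begin{proof}
Let $\cV_l$ and $\cV_l'$ be the current sets of free ranks in coordinate $l$, and let $N=\sum_l|\cV_l\setminus\cV_l'|$. While $N>0$, we choose a coordinate $l$ and ranks $j\in\cV_l\setminus\cV_l'$, $j'\in\cV_l'\setminus\cV_l$ by a rule given below. We draw the site $e$ of $\eta$ carrying $j$ and the site $e'$ of $\eta'$ carrying $j'$ from their conditional laws, coupling their other coordinates maximally. We then draw their marks.

The step is a \emph{success} if the other coordinates agree. A success reduces $N$ by one, and any step increases $N$ by at most $d-2$. Both states remain small for $\lambda_n$ steps. By Lemma~\ref{lem:local}, the law of $e$ is within $o(1)$, in $\ell^1$, of the weights $n^{1-d}c(e/n)$ on $\{e:e_l=j\}$, and likewise for $e'$. So a step succeeds with probability at least $\delta/2$. If $j$ and $j'$ lie in the same strip of width $h$, it succeeds with probability at least $1-Ch$. Until $h$ is fixed below, constants do not depend on $h$, and $n$ is large in terms of $h$.

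\textbf{Step 1: the signed discrepancy.} Let $\mathcal H$ be the space of $d$-tuples $f=(f_1,\dots,f_d)$ of functions on $(0,1]$ that have integral zero and are constant on strips. Give it the inner product $\langle f,f'\rangle=\sum_i\int f_if_i'$ and the associated norm $\|\cdot\|$. Put $f^\oplus(y)=\sum_if_i(y_i)$, and define a symmetric operator $\Sigma$ on $\mathcal H$ by
\[
\langle f,\Sigma f'\rangle=\int_{[0,1]^d}f^\oplus\,(f')^\oplus\,c .
\]
Since $c\ge\delta$ and $\int(f^\oplus)^2=\|f\|^2$, we have $\Sigma\ge\delta$. Define $z\in\mathcal H$ by letting $z_i$ equal $h^{-1}(|\cV_i\cap nI|-|\cV_i'\cap nI|)$ on the strip $I$. Write $I(j)$ for the strip of the rank $j$. A step replaces $z$ by $z-\zeta$, where
\[
\zeta_i=h^{-1}\big(\one_{I(e_i)}-\one_{I(e_i')}\big),\qquad \|\zeta\|^2\le2d/h .
\]
Let $\theta\in\mathcal H$ have $l$th component $\zeta_l$ and all other components zero. It is known before the step. With expectations conditional on the past, we claim that
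\begin{equation}\label{eq:zeta}
\|\E\zeta-\Sigma\theta\|\le Ch .
\end{equation}
Indeed, $\langle f,\zeta\rangle=f^\oplus(e/n)-f^\oplus(e'/n)$. Up to $o(1)\|f\|$, the expectation of $f^\oplus(e/n)$ is the integral of $f^\oplus c$ over the section $\{y_l=j/n\}$. The corresponding term of $\langle f,\Sigma\theta\rangle$ is the average of these integrals over the sections with $y_l\in I(j)$. The contribution of $f_l$ is the same for all these sections, since $c$ integrates to one over each. The other contributions vary by at most $Ch\sum_{i\ne l}\int|f_i|\le Ch\|f\|$, since $c$ is Lipschitz. The same holds for $e'$, and \eqref{eq:zeta} follows.

Let $\Psi(z)=(h^{-4}+\langle z,\Sigma^{-1}z\rangle)^{1/2}$. Concavity of the square root gives
\[
\Psi(z-\zeta)-\Psi(z)\le\frac{-2\langle\Sigma^{-1}z,\zeta\rangle+\langle\zeta,\Sigma^{-1}\zeta\rangle}{2\Psi(z)} .
\]
As $\|\Sigma^{-1}z\|\le\delta^{-1/2}\Psi(z)$ and $\Psi\ge h^{-2}$, we obtain from \eqref{eq:zeta} that
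\begin{equation}\label{eq:drift}
\E\Psi(z-\zeta)-\Psi(z)\le-\frac{z_l(j/n)-z_l(j'/n)}{\Psi(z)}+Ch .
\end{equation}

\textbf{Step 2: the rule.} Put $\gamma_0=(d(1+1/\delta))^{-1/2}$ and $\Upsilon=N+(d/\gamma_0)\Psi(z)$. There are three cases.

\emph{Case 1: $\|z\|\ge h^{-2}$.} Choose $l$ with $\int z_l^2\ge\|z\|^2/d$. The maximum of $z_l$ is positive and its minimum is negative, so we can choose $j$ and $j'$ in strips where they are attained. Then $z_l(j/n)-z_l(j'/n)\ge\|z\|/\sqrt d\ge\gamma_0\Psi(z)$. By \eqref{eq:drift}, the expected change in $\Upsilon$ is at most $(d-2)-d+Ch$.

\emph{Case 2: $\|z\|<h^{-2}$, and some admissible $j,j'$ share a strip.} Choose such a pair. The step succeeds with probability at least $1-Ch$, and the first term on the right of \eqref{eq:drift} vanishes. The expected change in $\Upsilon$ is at most $-1+Ch$.

\emph{Case 3: neither applies.} Choose any admissible pair. No strip contains discrepancies of both signs, so $2N=\sum_i\int|z_i|\le\sqrt d\,h^{-2}$.

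Now fix $h$ so that the expected change in $\Upsilon$ is at most $-1/2$ in Cases 1 and 2. Constants may from now on depend on $h$. The increments of $\Upsilon$ are bounded by a constant $C_1$, initially $\Upsilon_0\le C(1+|S|)$, and in Case 3 we have $N\le N_0$ for a constant integer $N_0$.

\textbf{Step 3: the tail.} Let $J_t$ count the occurrences of Case 3 in the first $t$ steps. Stopped at $t_*$, the process $\Upsilon_t+t/2-(C_1+1)J_t$ is a supermartingale with bounded increments. Since $\Upsilon\ge0$, Azuma's inequality gives
\[
\Prob\Big(t_*>t,\ J_t\le\frac{t}{8(C_1+1)}\Big)\le e^{-\kappa t}\qquad(t\ge8\Upsilon_0).
\]
From any occurrence of Case 3, a run of successes ends the procedure within $N_0$ steps. This has conditional probability at least $(\delta/2)^{N_0}$. If $t_*>t$ and $J_t>t/(8(C_1+1))$, then at least $\kappa t-1$ non-overlapping trials of this kind have failed. This has probability at most $Ce^{-\kappa t}$.
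\end{proof}

\subsection{Linear combinations of order statistics}

\begin{Lemma}\label{lem:L}
Let $\omega_1,\dots,\omega_n$ be i.i.d.\ uniform on $[0,1]$, with order statistics $U_1<\dots<U_n$. Let $|a_j|\le1$ and $\ell(t)=\int_0^ta_{\lceil ns\rceil}\,ds$. Then
\[
\Big\|\sum_ja_j(U_j-j/n)-\sum_i\big(\ell(\omega_i)-\E\ell(\omega_i)\big)\Big\|_2\le C .
\]
\end{Lemma}

\begin{proof}
The mean is $O(1)$, because $\E U_j=j/(n+1)$. It remains to bound the variance of $\Gamma=\sum_j(\ell(U_j)-a_jU_j)$. Let $\Gamma'$ be its value when $\omega_1$ is replaced by $0$. By the Efron--Stein inequality and symmetry, $\Var\Gamma\le n\E(\Gamma-\Gamma')^2$.

Let $J(t)$ count the points among $\omega_2,\dots,\omega_n$ below $t$, and let $s_1,\dots,s_n$ be their spacings. Then $\Gamma-\Gamma'=\ell(\omega_1)-\int_0^{\omega_1}a_{1+J(t)}\,dt$, so
\[
|\Gamma-\Gamma'|\le\max_i\Big|\sum_{j\le i}a_j(s_j-1/n)\Big|+\max_js_j+|\omega_1-J(\omega_1)/n| .
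\]
The last two terms are $O(n^{-1/2})$ in $L^2$. For the first, write $s_j=E_j/(n\bar E)$, with i.i.d.\ standard exponentials $E_j$ of average $\bar E$. Then $s_j-1/n=(E_j-1)/n+s_j(1-\bar E)$, and Doob's maximal inequality gives the same order.
\end{proof}

\section{Proofs for Gaussian Approximation Bounds in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $A(u)$ and $V(u)$ be the mean and variance of $H$ under $\sP_u$, and put $A_0=A(u^0)$ and $V_0=V(u^0)$.

\textbf{Step 1: dependence on $u$.} Take $u\in\cU$, and let $s=\|u-u^0\|_\infty$ and $u^t=u^0+t(u-u^0)$. Define
\[
G_t(\eta)=\sum_{(e,w)\in\eta}\big(u(e)-u^0(e)\big)\cdot g(u^t(e),w).
\]
For any $F$ bounded by a polynomial in $\wt(\eta)$, differentiating \eqref{eq:gibbs} gives
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\sE_{u^t}F=\Cov_{u^t}(F,G_t).
\end{equation}
We use this only in integrated form, where it is justified by A.3, A.4 and Fubini's theorem. It follows that the derivative of $\Cov_{u^t}(F,F')$ is $\Cum_{u^t}(F,F',G_t)$.

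Each summand of $G_t$ is at most $\sqrt d\,s\,b(w)$ in absolute value, so $G_t/(\sqrt d\,s)$ satisfies Assumption B. Each summand of $G_t-G_0$ is at most $Cs^{1+\alpha}b(w)$. Index the summands by the first rank and apply \eqref{eq:cum} to each. Under any $\sP_{u^t}$, this gives
\[
|\Cum(G_t,H,H)|\le Cns,\quad |\Cov(G_t-G_0,H)|\le Cns^{1+\alpha},\quad |\Cum(G_0,H,G_t)|\le Cns^2 .
\]
Integrating in $t$ yields
\begin{equation}\label{eq:taylor}
|V(u)-V_0|\le Cns,\qquad |A(u)-A_0-\Cov_{u^0}(G_0,H)|\le Cns^{1+\alpha}.
\end{equation}
Moreover,
\[
\Cov_{u^0}(G_0,H)=\sum_{l,j}a_{l,j}(u_{l,j}-j/n),\qquad a_{l,j}=\Cov_{u^0}\big(g_l(e/n,w),H\big),
\]
where $(e,w)$ is the point with $e_l=j$. By \eqref{eq:cum}, $|a_{l,j}|\le C$.

\textbf{Step 2: linearization.} For $y\in[0,1]^d$, let $\ell(y)$ be $\sum_l\int_0^{y_l}a_{l,\lceil nt\rceil}\,dt$ minus the constant that makes $\E\ell(L)=0$. This function is bounded by $C$. For all $u$, Assumptions A.3 and B.2 bound $|A(u)|$ and $V(u)$ by a power of $n$. So the event $\{U\notin\cU\}$ contributes negligibly to their moments. By \eqref{eq:dkw}, \eqref{eq:taylor} and Lemma~\ref{lem:L} applied to each coordinate,
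\begin{equation}\label{eq:lin}
A(U)=A_0+\sum_i\ell(L_i)+\Xi,\qquad \|\Xi\|_2\le Cn^{(1-\alpha)/2},\qquad \E|V(U)-V_0|\le C\sqrt n .
\end{equation}
Consequently,
\begin{equation}\label{eq:meanvar}
\E H_n=A_0+O(n^{(1-\alpha)/2}),\qquad \Var H_n=V_0+n\Var\ell(L)+O(n^{1-\alpha/2}).
\end{equation}
In particular, both are $O(n)$. So far we have not used the lower bound on the variance.

\textbf{Step 3: the conditional variance is of order $n$.} We have $\sum_{l,j}|a_{l,j}|=\Cov_{u^0}(G,H)$ for
\[
G(\eta)=\sum_{(e,w)\in\eta}\sum_l\operatorname{sgn}(a_{l,e_l})\,g_l(e/n,w).
\]
By Theorem~\ref{thm:cond}, $\Var_{u^0}G\le Cn$. Hence $\sup|\ell|\le2n^{-1}\sum_{l,j}|a_{l,j}|\le C\sqrt{V_0/n}$, and \eqref{eq:meanvar} gives $vn\le CV_0+Cn^{1-\alpha/2}$. Thus $V_0\ge\kappa n$. By \eqref{eq:taylor}, $V(u)\ge\kappa n$ on all of $\cU$.

\textbf{Step 4: conclusion.} By \eqref{eq:condBE} and \eqref{eq:lin}, uniformly in $z$,
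\begin{align*}
\Prob(H_n-A_0\le z)&=\E\Big[\one\{U\in\cU\}\,\Phi\Big(\frac{z+A_0-A(U)}{\sqrt{V(U)}}\Big)\Big]+O(n^{-1/2})\\
&=\E\,\Phi\Big(\frac{z-\sum_i\ell(L_i)}{\sqrt{V_0}}\Big)+O(n^{-\alpha/2}).
\end{align*}
Replace the variables $\ell(L_i)$ one at a time by independent centered normal variables of the same variance. Since $\Phi'''$ is bounded, the total error is at most $CnV_0^{-3/2}\le Cn^{-1/2}$. The expectation becomes $\Phi\big(z/\sqrt{V_0+n\Var\ell(L)}\big)$, and \eqref{eq:meanvar} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Take $c\equiv1$, marks in $\{-1,1\}$ and one class. For $\alpha=1$, a sum of independent symmetric marks has atoms of order $n^{-1/2}$, which suffices. For $\alpha<1$, fix a small $\lambda\in(0,1/4]$ and set
\[
\E(W\mid L=u)=\vartheta(u_1),\qquad \vartheta(t)=t/4+\lambda n^{-(1+\alpha)/2}\cos(\sqrt n\,t).
\]
Let $H_n=\sum_ia_{R_{i,1}}W_i$ with $a_j=1+\cos(j/\sqrt n)$. Assumptions A and B hold uniformly in $n$.

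Write $U_j=U_{1,j}$. Given $U$, the statistic is a sum of independent bounded variables with mean $\sum_ja_j\vartheta(U_j)$. Its conditional variance is of order $n$ and equals $V_0+O(n\|U-u^0\|_\infty)$, where
\[
\frac{V_0}n=\frac1n\sum_ja_j^2\big(1-\vartheta(j/n)^2\big)\longrightarrow v_0>0 .
\]
In particular, the variance hypothesis holds. The classical Berry--Esseen theorem gives
\[
\mathsf K(H_n)=\mathsf K(Y_n+\epsilon_n\Gamma_n)+O(n^{-1/2}),\qquad \epsilon_n=\lambda n^{-\alpha/2}.
\]
Here $\Gamma_n$ is $n^{-1}\sum_ja_j\cos(\sqrt n\,U_j)$ minus its mean and, with $\cN$ independent of $U$,
\[
Y_n=\sqrt{V_0/n}\,\cN+\frac1{4\sqrt n}\sum_ja_j(U_j-\E U_j).
\]
Lemma~\ref{lem:L} and the replacement argument in Step 4 above show that $\mathsf K(Y_n)=O(n^{-1/2})$.

The uniform quantile process converges weakly, in the supremum norm, to a Brownian bridge $\mathbb B$. Using an almost surely convergent representation and the Riemann--Lebesgue lemma, we find that $(Y_n,\Gamma_n)$ converges in law to
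\[
(Y,\Gamma)=\Big(\sqrt{v_0}\,\cN+\frac14\int_0^1\mathbb B_t\,dt,\ \ \frac12\int_0^1(\cos\mathbb B_t-\E\cos\mathbb B_t)\,dt\Big).
\]
All moments converge, by \eqref{eq:dkw}. Symmetry gives $\E Y\Gamma=\E Y\Gamma^2=0$. Gaussian integration by parts gives
\[
\E Y^2\Gamma=-\frac12\int_0^1\Cov(Y,\mathbb B_t)^2\,\E\cos\mathbb B_t\,dt<0 .
\]

If $\alpha=0$, the centered limit $Y+\lambda\Gamma$ has third moment $3\lambda\E Y^2\Gamma+\lambda^3\E\Gamma^3$. This is nonzero for small $\lambda$, so the limit is not normal.

Let $0<\alpha<1$. The finite signed measure $\E[\Gamma\one\{Y\in\cdot\}]$ is nonzero, so its distributional derivative is nonzero. Hence $\E f'(Y)\Gamma\ne0$ for some smooth compactly supported $f$. Rescale $Y_n+\epsilon_n\Gamma_n$ to have the same variance as $Y_n$, and call the result $Y_n'$. The scale factor is $1+o(\epsilon_n)$, because $\E Y\Gamma=0$. Taylor expansion gives
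\[
\E f(Y_n')-\E f(Y_n)=\epsilon_n\big(\E f'(Y)\Gamma+o(1)\big).
\]
The left side is at most $\dK(Y_n',Y_n)\int|f'|$ in absolute value. Thus $\mathsf K(Y_n')\ge\kappa\epsilon_n-Cn^{-1/2}$, as required.\qed

\subsection{Proof of Corollary~\ref{cor:match}}
By Lemma~\ref{lem:nn}, $n\hat\tau(f)$ satisfies Assumption B. Outside an event of exponentially small probability, both groups have at least $M$ units. In that case each $Y_i$ enters $n\hat\tau(f)$ with a coefficient of absolute value at least one, determined by the covariates and treatments. Conditioning on these gives $\Var(n\hat\tau(f))\ge vn/2$. Theorem~\ref{thm:main} proves (i).

For (ii), note that $\mu_0$ and $\mu_1$ are $C^{1,\alpha}$, by differentiation under the integral and Assumption A. Put $\mu_*=\mu_1-\mu_0$. Under $\sP_{u^0}$, given the sites and treatments, $Y_i$ has mean $\mu_{D_i}(\hat L_i)$. So the $i$th summand in \eqref{eq:tau}, with $f=\mu$, has conditional mean $\mu_*(\hat L_i)$ whenever both groups have at least $M$ units. Apply \eqref{eq:meanvar} to $n\hat\tau(\mu)$ and to $\sum_i\mu_*(\hat L_i)$. This gives
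\[
\E\hat\tau(\mu)=\E\mu_*(\hat L_1)+O(n^{-(1+\alpha)/2})=\tau+O(n^{-(1+\alpha)/2}).
\]
The second equality is a Taylor expansion, using $\E(\hat L_1-L_1\mid L_1)=O(1/n)$ and $\E|\hat L_1-L_1|^2=O(1/n)$. With (i), we obtain $\dK(\sqrt n(\hat\tau(\mu)-\tau),\sigma_n\cN)\le Cn^{-\alpha/2}$.

Let $Q_n$ be the sum over $i$ of the distance from the location of unit $i$ to that of its $M$th match, counted as zero if there is none. Then
\[
\sqrt n\,|\hat\tau(\hat\mu)-\hat\tau(\mu)|\le n^{\frac12-\frac1m}\max_\omega\Lip(\hat\mu_\omega-\mu_\omega)\,\frac{Q_n}n .
\]
By Lemma~\ref{lem:nn} and \eqref{eq:meanvar}, $Q_n$ has mean and variance $O(n)$, so $\Prob(Q_n>Cn)\le C/n$. Since $\sigma_n\cN$ has a bounded density, (ii) follows.\qed

\subsection{Proof of Corollary~\ref{cor:graph}}
In (c), the integer $t_i=n^{1-1/m}\varrho_i$ satisfies $t_i\le n_{i,l}\le2t_i$, and $|\psi(j)-\log j|\le1$. After subtracting a constant, the score is therefore $m\log\varrho_i+O(1)$. Lemma~\ref{lem:nn} now applies to all four statistics. By Theorem~\ref{thm:main} and \eqref{eq:meanvar}, it suffices to prove that $V(u)\ge\kappa n$ on $\cU$. In (d), put $k=1$.

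Fix a large $r_0$ and a small $\epsilon$. Choose at least $\kappa n$ disjoint balls $B(y,2r_0)$ inside $\DD$. In each, single out the locations $y$ and $y'=y+(1,\dots,1)$, together with a maximal $1$-separated subset of the sphere of radius $r_0$ about $y$. Say that the ball is of \emph{type I} if it contains exactly $k+1$ points within distance $\epsilon$ of each of these locations, and no other points. In (d), require also that the last ranks are at most $n/10$ near $y$ and at least $9n/10$ near $y'$. Call the $2k+2$ points near $y$ and $y'$ \emph{inner}.

Each ball is of type I with probability at least $\kappa$. Indeed, since $m\ge2$, there are at least $\kappa n^{d-1}$ choices of site for each required point. By Lemma~\ref{lem:local}, each is occupied with conditional probability at least $\kappa n^{1-d}$. The remaining locations of the ball are then empty with probability at least $(1-Cn^{1-m})^{Cn^{m-1}}\ge\kappa$.

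In a ball of type I, take from each inner group the point with the smallest first rank. Swap their first ranks in (a)--(c), and their last ranks in (d). Call the result a ball of \emph{type II}. The two types are disjoint, and the swap can be recovered from its result.

For large $r_0$, and for either type, the $k$ nearest neighbors of an inner point are inner points of the same ball. No other point has one of these inner points among its $k$ nearest neighbors. This is clear for the groups on the sphere. For a point outside the ball, the segment to an inner point crosses the sphere near a group of $k+1$ points, all of which are closer. So the swap changes only the scores of the inner points.

In (a)--(c), each inner distance $\varrho_i$ changes from at most $C\epsilon$ to at least a positive constant independent of $\epsilon$. In (d), the sum of the inner scores changes from at least $1.8$ to at most $0.4$. For small $\epsilon$, the swap therefore changes $H$ by at least $\kappa$.

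Condition on the configuration obtained by returning every ball of type II to type I. By the product form of \eqref{eq:gibbs}, the types of the balls concerned are independent, with odds in $[\delta^4,\delta^{-4}]$. Their effects on $H$ add. Hence $V(u)$ is at least $\kappa$ times the expected number of balls of type I, which is of order $n$.\qed

\section{Proof of Theorem~\ref{thm:boot}}\label{app:boot}

Fix the data. We may assume that $\mathsf e$ is small. Write $p=c(u)\varphi(w\mid u)$ and $\hat p=\hat c(u)\hat\varphi(w\mid u)$. Jensen's inequality gives $\hat c/c=\int(\hat p/p)\varphi\,d\nu\ge e^{-\beta_1\mathsf e}$, and the same holds with the roles exchanged. Hence $|\hat c-c|\le C\mathsf e$ and $|\log(\hat\varphi/\varphi)|\le C\mathsf e\,b$.

For $t\in[0,1]$, let $p_t=c_t\varphi_t$, where
\[
c_t=(1-t)c+t\hat c,\qquad \varphi_t=\frac{\varphi^{1-t}\hat\varphi^t}{\int\varphi^{1-t}\hat\varphi^t\,d\nu}.
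\]
The denominator is at most $1$. By Jensen's inequality within each class, the integral of the numerator over that class is at least $\kappa$. In particular, $\varphi_t\le C(\varphi+\hat\varphi)$. Thus $c_t$ is a Lipschitz copula density and $p_t$ satisfies A.1--A.3, uniformly in $t$. Also $|\partial_t\log p_t|\le C\mathsf e\,b$.

Theorem~\ref{thm:cond} therefore applies to $p_t$ at $u=u^0$. Formula \eqref{eq:deriv} holds along this path, with $G_t=\sum_{(e,w)\in\eta}\partial_t\log p_t(e/n,w)$. Use hats for the quantities in Appendix~\ref{app:main} computed under $\hat p$. From \eqref{eq:cum} and $|\hat g-g|\le\mathsf e\,b$, we obtain
\[
|\hat V_0-V_0|\le Cn\mathsf e,\qquad |\hat a_{l,j}-a_{l,j}|\le C\mathsf e,\qquad \sup|\hat\ell-\ell|\le C\mathsf e .
\]
By \eqref{eq:meanvar}, the variances of $H_n^*$ and $H_n$ differ by at most $Cn(\mathsf e+n^{-\alpha/2})$. Both are then at least $vn/2$, and Theorem~\ref{thm:main} applies to both statistics. The two approximating centered normal laws are at Kolmogorov distance at most $C(\mathsf e+n^{-\alpha/2})$.\qed

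\section{Proofs of Theorems~\ref{thm:dec} and~\ref{thm:cond}}\label{app:dec}

\subsection{Proof of Theorem~\ref{thm:dec}}
Write $\cG=(S,Z)$ and $\Lambda=\Lambda(\cG)$. We reveal $\eta$ and $\eta'$ in stages, and $\mathcal T$ is generated by everything revealed. To \emph{abort} means to complete both configurations independently from their current conditional laws, to reveal them entirely, and to set $\cG'=(\eta',\emptyset)$.

\textbf{Stage 1.} If $\Lambda>\lambda_n$, abort. Otherwise draw the set $S'$ of points of $\eta'\sim\sP$ located in $Z$. The conditional law of $\eta'$ is now $\sP_{S',Z}$. If $|S'|>\lambda_n$, abort.

\textbf{Stage 2.} In the configuration with fewer known points, reveal the points with the smallest free first ranks until the numbers of known points agree. Then run the procedure of Lemma~\ref{lem:chain}, and abort if it has not ended after $\lfloor\lambda_n\rfloor$ steps. Otherwise the sets $T\supset S$ and $T'\supset S'$ of known points use the same ranks. The two remainders then have the same conditional law, and we take them equal:
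\[
\eta=T\cup\rho,\qquad \eta'=T'\cup\rho .
\]

\textbf{Stage 3.} Reveal $(r_*,\rho_*)$ as in Lemma~\ref{lem:expose}(c), with $P=T\cup T'$. Let $\cG'$ have known points $T'\cup\rho_*$, and let its balls be those of $Z$ together with $B(x,r_*)$, $x\in P$.

Every draw is made from the correct conditional law, so (i) holds. If we abort, $\Delta H$ is clearly $\mathcal T$-measurable. Otherwise, write
\[
\Delta H=[H(T\cup\rho)-H(\rho)]-[H(T'\cup\rho)-H(\rho)]
\]
as a sum of $2|T|$ signed add-one costs. In each, a point $x\in P$ is added to a configuration that contains $\rho$ and therefore fills $B(x,r_*)$. By Assumption B, $\Delta H$ is determined by $(T,T',r_*,\rho_*)$, and
\begin{equation}\label{eq:size}
|\Delta H|+\Lambda(\cG')\le C\big(\Lambda+r_*+\wt(T\cup\rho_*)+\wt(T'\cup\rho_*)\big)^{K+1}.
\end{equation}

It remains to bound the moments. Call a variable \emph{tame} if its $L^q$ norm is at most $C_q\Lambda^{a'}$ for all $q$, with $a'$ depending only on $K$ and $m$. Sums and products of tame variables are tame. Variables belonging to a stage that is not reached are set to zero.

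By Lemma~\ref{lem:expose}(b) for the empty state, $\wt(S')$ is tame. By Lemma~\ref{lem:chain}, the total number $\mathsf t$ of steps in Stage 2 is tame. The event $\{\mathsf t\ge j\}$ is known before the $j$th step. So, by Lemma~\ref{lem:expose}(a), the increase at that step in the weight of either set of known points has $L^q$ norm at most
\[
C_q\big\|\one\{\mathsf t\ge j\}(\Lambda+|S'|+\mathsf t)\big\|_q\le C_qj^{-2}\big\|\mathsf t^2(\Lambda+|S'|+\mathsf t)\big\|_q .
\]
Summing over $j$ shows that $\wt(T)$ and $\wt(T')$ are tame. By Lemma~\ref{lem:expose}(c), so is the right side of \eqref{eq:size}.

Finally, Markov's inequality and Lemma~\ref{lem:chain} show that we abort with probability at most $C_q(\Lambda^{a'}/\lambda_n)^q$ for every $q$. Hence $n\one\{\text{abort}\}$ is tame. On that event, B.2 with $r=\max(K,\lceil\diam\DD\rceil)$ gives
\[
|\Delta H|+\Lambda(\cG')\le C\big(n+\wt(\eta)+\wt(\eta')\big)^{K+1}.
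\]
By A.3, $\|\wt(\eta)+\wt(\eta')\|_q\le\Lambda+C_qn^3$. H\"older's inequality shows that this contribution is tame as well.\qed

\subsection{Proof of Theorem~\ref{thm:cond}}
A bar over a statistic denotes centering under $\sP$. Theorem~\ref{thm:dec} gives
\begin{equation}\label{eq:transfer}
\sE_\cG f(H)=\E\,\sE_{\cG'}f(H+\Delta H),\qquad \sE f(H)=\E\,\sE_{\cG'}f(H),
\end{equation}
where $\E$ averages over $(\Delta H,\cG')$ and the inner expectation treats $\Delta H$ as a constant. The same identities hold for functions of the pair $(H,G)$. In particular, $|\sE_\cG\bar H|\le C\Lambda(\cG)^a$.

\textbf{Step 1: cumulants.} Let $\chi$ be as in the theorem, and let $\cG_1$ be the state consisting of the point in question. Alternatively, let $\chi=\xi_j$ be the score of the point $x$ with first rank $j$, and let $\cG_1$ be obtained by revealing $x$ and applying Lemma~\ref{lem:expose}(c) with $P=\{x\}$. In both cases $\cG_1$ determines $\chi$, the conditional law of $\eta$ given $\cG_1$ is $\sP_{\cG_1}$, and $\|\Lambda(\cG_1)\|_q\le C_q$. By B.2, also $\|\xi_j\|_q\le C_q$.

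Apply Theorem~\ref{thm:dec} to $\cG_1$, and call the new state $\cG_2$. All moments of $\Delta H$, $\Delta G$ and $\Lambda(\cG_2)$ are bounded. Since $\E\bar\chi=0$, \eqref{eq:transfer} gives
\begin{equation}\label{eq:steincoupling}
\sE[\bar\chi f(H,G)]=\E\Big[\bar\chi\,\sE_{\cG_2}\big(f(H+\Delta H,G+\Delta G)-f(H,G)\big)\Big].
\end{equation}
Therefore
\begin{align*}
\Cov(\chi,H)&=\E[\bar\chi\,\Delta H],\\
\Cum(\chi,H,G)&=\E\big[\bar\chi\,(\Delta H\,\sE_{\cG_2}\bar G+\Delta G\,\sE_{\cG_2}\bar H+\Delta H\,\Delta G)\big].
\end{align*}
Both are at most $C\|\chi\|_2$ in absolute value, which proves \eqref{eq:cum}. As $H=\sum_j\xi_j$, we also get $|\sE H|\le Cn$ and
\begin{equation}\label{eq:varid}
\sigma^2:=\Var H=\sum_j\E[\bar\xi_j\Delta_j]\le Cn ,
\end{equation}
where $(\Delta_j,\cG_{2,j})$ denotes $(\Delta H,\cG_2)$ for $\chi=\xi_j$.

To prove \eqref{eq:condBE}, we may assume that $\sigma\ge1$. Put $\hat H=\bar H/\sigma$ and $\mathsf d=\dK(\hat H,\cN)$, and let $\epsilon\ge1/\sigma$.

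\textbf{Step 2: anti-concentration in every state.} Define
\[
Q(\cG)=\sup_z\sP_\cG(z\le\hat H\le z+\epsilon),\qquad Q_*=\sup_\cG\frac{Q(\cG)}{\Lambda(\cG)^{2a}}\le1 .
\]
For the empty state, $Q(\emptyset)\le2\mathsf d+\epsilon$. Let $t\ge1$. If $|\Delta H|\le t$ and $\hat H(\eta)\in[z,z+\epsilon]$, then $\hat H(\eta')$ lies in a fixed interval of length $(2t+1)\epsilon$. On the event $\{|\Delta H|>t\}$ we condition on $\mathcal T$. This gives
\[
Q(\cG)\le4t\,Q(\emptyset)+Q_*\,\E\big[\one\{|\Delta H|>t\}\Lambda(\cG')^{2a}\big].
\]
Take $t=t_0\Lambda(\cG)^{2a}$. The last expectation is at most
\[
t^{-2a}\,\E\big(|\Delta H|+\Lambda(\cG')\big)^{4a}\le Ct_0^{-2a}\le1/2
\]
for a large constant $t_0$. Divide by $\Lambda(\cG)^{2a}$ and take the supremum to get $Q_*\le4t_0Q(\emptyset)+Q_*/2$. Thus, for every state,
\begin{equation}\label{eq:anti}
Q(\cG)\le C\Lambda(\cG)^{2a}(\mathsf d+\epsilon).
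\end{equation}

\textbf{Step 3: Stein's equation.} Let $\phi$ equal $1$ on $(-\infty,z]$ and $0$ on $[z+\epsilon,\infty)$, and be linear in between. The bounded solution of $f'(y)-yf(y)=\phi(y)-\E\phi(\cN)$ satisfies $|f|,|f'|\le2$ \citep[Lemma 2.4]{CGS11}. Differentiating the equation gives
\[
|f''(y)|\le2+2|y|+\epsilon^{-1}\one_{[z,z+\epsilon]}(y)\qquad\text{a.e.}
\]
By \eqref{eq:transfer}, $\sE_\cG|\hat H|\le C\Lambda(\cG)^a$. Integrate $f''$ and use \eqref{eq:anti}. For every state and every real $t$, we obtain
\[
\sE_\cG\big|f'(\hat H+t/\sigma)-f'(\hat H)\big|\le C\sigma^{-1}(1+t^2)\,\Lambda(\cG)^{2a}\,(1+\mathsf d/\epsilon).
\]
Now use \eqref{eq:transfer}, and apply this bound to $\cG'$ with $t+\Delta H$ in place of $t$. With $a_1=2a^2+2a$, the result is
\begin{equation}\label{eq:fprime}
\big|\sE_\cG f'(\hat H+t/\sigma)-\sE f'(\hat H)\big|\le C\sigma^{-1}(1+t^2)\,\Lambda(\cG)^{a_1}\,(1+\mathsf d/\epsilon).
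\end{equation}
By \eqref{eq:steincoupling},
\[
\sE[\hat Hf(\hat H)]=\sigma^{-2}\sum_{j=1}^n\E\Big[\bar\xi_j\Delta_j\int_0^1\sE_{\cG_{2,j}}f'(\hat H+s\Delta_j/\sigma)\,ds\Big].
\]
If each inner expectation is replaced by $\sE f'(\hat H)$, the right side becomes $\sE f'(\hat H)$, by \eqref{eq:varid}. By \eqref{eq:fprime} and the moment bounds of Step 1, this replacement costs at most $Cn\sigma^{-3}(1+\mathsf d/\epsilon)$. The bound is uniform in $z$, so
\[
\mathsf d\le\epsilon+C_2\,n\sigma^{-3}(1+\mathsf d/\epsilon)
\]
for a constant $C_2$. By \eqref{eq:varid}, we may enlarge $C_2$ so that $\sigma^2\le2C_2n$. The choice $\epsilon=2C_2n\sigma^{-3}$ then satisfies $\epsilon\ge1/\sigma$, and it gives $\mathsf d\le6C_2n\sigma^{-3}$.\qed

\end{document}
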